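\documentclass[11pt]{article}
\usepackage[textwidth=6.5in,textheight=8.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\def\R{{\mathbb R}}
\def\B{{\mathbb B}}
\def\cA{{\mathcal A}}
\def\cJ{{\mathcal J}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\cR{{\mathcal R}}
\def\cS{{\mathcal S}}
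\def\cT{{\mathcal T}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\cZ{{\mathcal Z}}
\def\bX{{\mathbf X}}

\title{\Large\bf Superlinear Convergence of the Second-Order Method of Multipliers without Second-Order Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Zhu and Zhao proved that the second-order method of multipliers with a fixed penalty parameter converges superlinearly under constraint nondegeneracy and the strong second-order sufficient condition. We show that no second-order sufficient condition is needed when the data are subanalytic, for instance real analytic or semialgebraic. Nondegeneracy and the existence of a local saddle point of the augmented Lagrangian already give Q-order $1+\gamma$ for some $\gamma>0$. These two conditions are also necessary for the method to be well-defined and convergent. The solutions may be nonisolated, and the KKT error bound may fail. We then give a safeguarded variant that can be started from any multiplier and remains Q-superlinear when nondegeneracy is weakened to an error bound for the multiplier set. The results cover nonlinear programming, second-order cone programming and semidefinite programming, without strict complementarity. Examples show that $\gamma$ can be arbitrarily small and that subanalyticity cannot be replaced by $C^\infty$ smoothness.
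\end{abstract}

{\small
\noindent{\bf Keywords.} second-order method of multipliers, augmented Lagrangian, superlinear convergence, subanalytic functions, second-order cone programming, semidefinite programming

\noindent{\bf AMS Subject Classification.} Primary 65K05, 49J52; Secondary 90C22, 32B20
}

\section{Introduction}
Let $\cX$ and $\cZ$ be Euclidean spaces and let $K\subset\cZ$ be a self-dual closed convex cone. We study the problem
\begin{equation}\label{op}
\min_{x\in\cX} f(x)\quad\mbox{s.t.}\quad h(x)=0,\ g(x)\in K,
\end{equation}
whose data $f:\cX\to\R$, $h:\cX\to\R^m$ and $g:\cX\to\cZ$ are of class $C^2$. Put
$$
\cY:=\R^m\times\cZ,\qquad G:=(h,g),\qquad C:=\{0\}\times K,\qquad D:=\R^m\times K,
$$
and let $\Pi$ be the metric projection onto $D$, the dual cone of $C$. The Lagrangian and, for $c>0$, the augmented Lagrangian are
$$
\cL_0(x,y):=f(x)-\langle y,G(x)\rangle,\qquad
\cL_c(x,y):=f(x)+\frac1{2c}\big(\|\Pi(y-cG(x))\|^2-\|y\|^2\big).
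$$
The \emph{method of multipliers} of Hestenes \cite{hes} and Powell \cite{pow} alternates between minimizing $\cL_c(\cdot,y)$ and replacing $y$ by $\Pi(y-cG(x))$.

For fixed $c$, one can in general expect only a linear rate from this method. For nonlinear programming (NLP), Fern\'andez and Solodov \cite{fs12} obtained such a rate under the second-order sufficient condition (SOSC) alone. For nonlinear semidefinite programming (NLSDP), Sun, Sun and Zhang \cite{ssz} used constraint nondegeneracy and the strong SOSC. Kanzow and Steck \cite{ks} treated NLSDP and nonlinear second-order cone programming (NLSOCP) under the SOSC and the strict Robinson constraint qualification (SRCQ). Wang and Ding \cite{wd} and Hang and Sarabi \cite{hs} allowed nonunique multipliers under calmness conditions.

A faster rate can be sought by updating $y$ with a Newton step for the dual function. For equality constraints this idea goes back to Buys \cite{buys} and Bertsekas \cite{ber}. Chen and Liao \cite{cl} handled inequalities by a generalized Newton step. The work closest to ours is that of Chen, Zhu and Zhao \cite{czz}. They proved local superlinear convergence with fixed $c$ for NLP, NLSOCP and NLSDP under constraint nondegeneracy and the strong SOSC.

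Weaker hypotheses are known to suffice for other Newton-type methods. Stabilized sequential quadratic programming is superlinear under the SOSC for NLP \cite{fs10} and for piecewise linear-quadratic problems \cite{hs26}. For NLSDP, Feng, Ding and Li \cite{fdl} need either nondegeneracy and a weak second-order condition, or a weak SRCQ and the strong SOSC. Bao, Ding, Feng and Li \cite{bdfl} need the SOSC and the SRCQ. Each of these results requires a second-order form to be definite on some set of critical directions.

In this paper we show that, for subanalytic data, the second-order method of multipliers needs no condition of this kind. We prove the following for NLP, NLSOCP and NLSDP.
\begin{itemize}
\item Suppose that nondegeneracy holds and that $\cL_{\bar c}$ has a local saddle point. Then, for every $c>\bar c$, the multipliers generated by the method of \cite{czz} converge locally with Q-order $1+\gamma$ (Theorem \ref{main}). Both hypotheses are necessary (Theorem \ref{converse}).
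\item A safeguarded variant is Q-superlinear without nondegeneracy, under an error bound that involves the multipliers only (Theorem \ref{main2}). This includes the setting of the SOSC with a calm multiplier mapping, where \cite{hs} gives a linear rate. It also includes every convex NLP with a KKT point and a bounded solution set.
\end{itemize}
Theorem \ref{main} also recovers the results of \cite{czz} for the three problem classes with $C^2$ data. In that setting it gives a quadratic rate when the second derivatives are Lipschitz.

The analysis in \cite{czz} differentiates the solution of the subproblem and inverts the Hessian of $\cL_c$. Here that solution may be multivalued and non-Lipschitz, and the Hessian may be singular. We therefore describe the Newton equation by a linear subspace. The second-order \emph{necessary} condition for the subproblem makes this subspace a monotone relation, which together with nondegeneracy bounds the multiplier step. A curve selection argument shows that the subspace is an accurate model. That argument follows the proof of Bolte, Daniilidis and Lewis \cite{bdl} that tame Lipschitz maps are semismooth; see also \cite{dd}. The use of subspaces in place of Jacobians follows Gfrerer and Outrata \cite{go}.

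Section \ref{sec2} collects preliminaries. Section \ref{sec3} analyzes the two methods under abstract assumptions on the cone, which are verified in Sections \ref{sec4}--\ref{sec6}. Section \ref{sec7} contains examples and Section \ref{sec8} concludes. The technical proofs are in the appendices.

\section{Notation and preliminaries}\label{sec2}
\subsection{Notation}
We write $\B_\delta(y)$ for an open ball, $\cJ G(x)$ for the derivative of $G$, and $\nabla G(x)$ for its adjoint. For a closed convex set $U$ and $y\in U$, the tangent cone $\cT_U(y)$ consists of all $v$ with $\dist(y+tv,U)=o(t)$ as $t\downarrow0$. Its lineality space is $\lin\cT_U(y)$.

The Bouligand subdifferential of $\Pi$ is $\partial_B\Pi$, and its convex hull $\partial\Pi$ is Clarke's generalized Jacobian. The mapping $\partial\Pi$ has a closed graph. Each $W\in\partial\Pi(z)$ is self-adjoint with $0\preceq W\preceq I$ \cite[Proposition 1]{msz}. If $\Pi$ is strongly semismooth, then
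$\Pi(z)-\Pi(z^*)-W(z-z^*)=O(\|z-z^*\|^2)$ for $z\to z^*$ and $W\in\partial\Pi(z)$.

For a feasible point $x$, let
$$
F(x):=D\cap G(x)^\perp,\qquad \cM(x):=\{y\in F(x)\mid\nabla_x\cL_0(x,y)=0\}.
$$
Thus $\cM(x)$ is the set of Lagrange multipliers. \emph{Constraint nondegeneracy} at $x$ means that $\cJ G(x)\cX+\lin\cT_C(G(x))=\cY$. Since $-F(x)$ is the normal cone to $C$ at $G(x)$, taking orthogonal complements gives the equivalent form
\begin{equation}\label{nd}
\ker\nabla G(x)\cap\spn F(x)=\{0\}.
\end{equation}

\subsection{Subanalytic sets and functions}
We say that the data are \emph{subanalytic} if $f$ and $G$ have subanalytic graphs. Real analytic data and semialgebraic data have this property. A set or function is called \emph{definable} if it is globally subanalytic. Semialgebraic sets are definable, and so is the restriction of a continuous subanalytic function to a closed ball. We use the following standard facts; see \cite{vdm}.

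\begin{lemma}\label{tame}
\begin{itemize}
\item[\rm(a)] Definability is preserved by finite Boolean operations and projections. Hence it is preserved by compositions, derivatives, distances, and suprema over definable families.
\item[\rm(b)] If $a$ is in the closure of a definable set $U$, then some definable $C^1$ curve $(0,1)\to U$ tends to $a$ as $t\downarrow0$.
\item[\rm(c)] A definable function $\omega:(0,t_0)\to\R$ has constant sign near $0$. If it is bounded, it has a limit at $0$. If this limit is $0$, then $|\omega(t)|\le t^\gamma$ for some $\gamma>0$ and all small $t$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{secant}
Let $\zeta$ be a nowhere vanishing definable $C^1$ curve on $(0,1)$ with $\zeta(t)\to0$ as $t\downarrow0$. Then $\zeta/\|\zeta\|$ and $\dot\zeta/\|\dot\zeta\|$ have the same limit as $t\downarrow0$.
\end{lemma}
\begin{proof}
By Lemma \ref{tame}(c), $\dot\zeta\ne0$ near $0$ and $\dot\zeta/\|\dot\zeta\|$ has a limit $v$. Fix $\epsilon\in(0,1)$. For small $t$, $\dot\zeta(t)$ lies in the closed convex cone $\{a\mid\langle a,v\rangle\ge(1-\epsilon)\|a\|\}$. By integration, so does $\zeta(t)-\zeta(s)$ for $0<s<t$. Let $s\downarrow0$, and note that $\epsilon$ is arbitrary.
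\end{proof}

The next lemma is the chain rule of \cite[Theorem 5.8]{ddkl}, applied to each component of $\Pi$.

\begin{lemma}\label{chain}
Let $K$ be semialgebraic and let $z(\cdot)$ be a $C^1$ curve in $\cY$. For almost every $t$, one has $\frac{d}{dt}\Pi(z(t))=W\dot z(t)$ for all $W\in\partial\Pi(z(t))$.
\end{lemma}

\section{The second-order method of multipliers}\label{sec3}
Fix a closed ball $X\subset\cX$ that contains a feasible point. Let $f^*$ and $X^*$ be the optimal value and the solution set of \eqref{op} restricted to $X$. We assume throughout that
$$
X^*\subset\inte X.
$$
For example, $X$ may be a small ball around a strict local minimizer, as in \cite{czz}, or a large ball around a bounded set of global minimizers. Define
$$
\vartheta_c(y):=\min_{x\in X}\cL_c(x,y),\qquad
\bX_c(y):=\argmin_{x\in X}\cL_c(x,y),\qquad
Y_c:=\{y\mid\vartheta_c(y)=f^*\}.
$$
Moreau's decomposition gives
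\begin{equation}\label{inf}
\cL_c(x,y)=\min_u\Big\{f(x)+\langle y,u\rangle+\frac c2\|u\|^2\ \Big|\ G(x)+u\in C\Big\},
\end{equation}
with the unique minimizer
$$
u_c(x,y):=c^{-1}\big(\Pi(y-cG(x))-y\big).
$$
Hence $\vartheta_c$ is concave, continuous and at most $f^*$, and $Y_c$ is closed and convex. Our first assumption says that the augmented Lagrangian has a saddle point on $X\times\cY$; see \cite{shs} for this notion.

\begin{assumption}\label{saddle}
There is $\bar c>0$ such that $Y:=Y_{\bar c}$ is nonempty.
\end{assumption}

It holds under the SOSC when $X$ is small, and for convex problems with a multiplier (Remark \ref{suff}). It also holds for nonconvex problems whose Hessian vanishes at the solution (Example \ref{ex1}).

\begin{lemma}\label{basic}
\begin{itemize}
\item[\rm(a)] If $y\in Y_c$ and $\bar x\in X^*$, then $\bar x\in\bX_c(y)$, $u_c(\bar x,y)=0$ and $y\in\cM(\bar x)$.
\item[\rm(b)] If $x^k\in\bX_c(y^k)$, $(x^k,y^k)\to(\bar x,y)$ and $u_c(x^k,y^k)\to0$, then $\bar x\in X^*$ and $y\in Y_c$.
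\item[\rm(c)] Let $c>\bar c$, $y^*\in Y$, $x\in\bX_c(y)$ and $u:=u_c(x,y)$. Then
\begin{gather}
\langle y^*-y,u\rangle\ge f^*-\vartheta_c(y)+\frac{c-\bar c}2\|u\|^2,\label{key}\\
\|u\|\le\frac2{c-\bar c}\dist(y,Y).\label{ub}
\end{gather}
As $y\to y^*$, one has $\dist(x,X^*)\to0$ uniformly over $x\in\bX_c(y)$. In particular, $\bX_c(y)\subset\inte X$ for $y$ near $y^*$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $\cL_c(\bar x,y)\ge f^*$, and $u=0$ gives the value $f^*$ in \eqref{inf}. So $\bar x\in\bX_c(y)$ and $u_c(\bar x,y)=0$. The latter implies $y\in F(\bar x)$. Since $\bar x\in\inte X$, we get $0=\nabla_x\cL_c(\bar x,y)=\nabla_x\cL_0(\bar x,y)$.

(b) By \eqref{inf}, $\bar x$ is feasible and $\vartheta_c(y)=f(\bar x)\ge f^*\ge\vartheta_c(y)$.

(c) By \eqref{inf},
$$
f(x)+\langle y^*,u\rangle+\frac{\bar c}2\|u\|^2\ge\cL_{\bar c}(x,y^*)\ge f^*,\qquad
f(x)+\langle y,u\rangle+\frac c2\|u\|^2=\vartheta_c(y).
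$$
Subtraction gives \eqref{key}. Applying \eqref{key} at the point of $Y$ nearest to $y$ gives \eqref{ub}. The rest follows from \eqref{ub}, part (b) and the compactness of $X$.
\end{proof}

\subsection{The method and its convergence}
For $W\in\partial\Pi(y-cG(x))$, put
$$
\cA_c(x,y,W):=\nabla^2_{xx}\cL_0\big(x,\Pi(y-cG(x))\big)+c\nabla G(x)W\cJ G(x).
$$
We call $W$ \emph{admissible} at $(x,y)$ if $\cA_c(x,y,W)\succeq0$. Let $\cR_c(x,y,W)$ be the linear subspace of all $(p,q)\in\cY\times\cY$ for which some $d\in\cX$ satisfies
\begin{equation}\label{rel}
\cA_c(x,y,W)d=\nabla G(x)Wp,\qquad W\cJ G(x)d+c^{-1}(I-W)p=q.
\end{equation}
Finally, let $\Gamma_c:=\{(x,y,W)\mid x\in\bX_c(y),\ W\in\partial\Pi(y-cG(x))\}$. The next assumption concerns only the cone.

\begin{assumption}\label{cone1}
The cone $K$ is semialgebraic. For every $z\in\cY$ there is $\overline W(z)\in\partial_B\Pi(z)$ such that $W\preceq\overline W(z)$ for all $W\in\partial\Pi(z)$, and
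$$
\ker\big(I-\overline W(z)\big)=\spn\big(D\cap(\Pi(z)-z)^\perp\big).
$$
\end{assumption}

The following properties are proved in Appendix \ref{appA}.

\begin{proposition}\label{prop}
Suppose that Assumption \ref{cone1} holds, and fix $c>0$.
\begin{itemize}
\item[\rm(a)] If $x\in\bX_c(y)\cap\inte X$, then $\overline W(y-cG(x))$ is admissible at $(x,y)$.
\item[\rm(b)] For each bounded set of multipliers there is $\beta>0$ such that, for all $y$ in this set, all $x\in X$ and all admissible $W$,
\begin{equation}\label{mono}
\langle p,q\rangle\ge\beta\big(\|\nabla G(x)p\|^2+\|(I-W)p\|^2\big),\quad\forall(p,q)\in\cR_c(x,y,W).
\end{equation}
\item[\rm(c)] Let $W$ be admissible at $(x,y)\in X\times\cY$, and let $B\succeq0$ be a self-adjoint operator with $\ker\nabla G(x)\cap\ker(I-W)\cap\ker B=\{0\}$. Then for each $b\in\cY$ there is exactly one $p$ with $(p,b-Bp)\in\cR_c(x,y,W)$.
\item[\rm(d)] If $\bar x\in X^*$, $y^*\in Y_c$ and $W\in\partial\Pi(y^*-cG(\bar x))$, then $\ker(I-W)\subset\spn F(\bar x)$. Equality holds for $W=\overline W(y^*-cG(\bar x))$.
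\end{itemize}
\end{proposition}

\begin{algo}[second-order method of multipliers]\label{alg1}
Choose $c>0$ and $y^0\in\cY$. For $k=0,1,\ldots$:
\begin{itemize}
\item[\bf1.] Find $x^k\in\bX_c(y^k)$ and put $u^k:=u_c(x^k,y^k)$.
\item[\bf2.] Take an admissible $W^k$ at $(x^k,y^k)$. Solve the square linear system \eqref{rel} with $q=u^k$ for $(d,p)$, and put $\Delta y^k:=p$.
\item[\bf3.] Set $y^{k+1}:=y^k+\Delta y^k$.
\end{itemize}
\end{algo}

We say that the algorithm is \emph{well-defined at $y$} if, for each $x\in\bX_c(y)$, an admissible $W$ exists and each admissible $W$ yields exactly one $\Delta y$. The auxiliary vector $d$ need not be unique.

Given $y^*\in Y$ and $c>\bar c$, we consider two alternative hypotheses.
\begin{itemize}
\item[(H1)] The data are subanalytic.
\item[(H2)] $X^*=\{x^*\}$, $\Pi$ is strongly semismooth, and $\cA_c(x^*,y^*,W)\succ0$ for all $W\in\partial_B\Pi(y^*-cG(x^*))$.
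\end{itemize}

\begin{remark}
If $\cA:=\cA_c(x,y,W)$ is invertible, eliminating $d$ turns Step 2 into
$$
\big[W\cJ G(x)\cA^{-1}\nabla G(x)W+c^{-1}(I-W)\big]\Delta y=u_c(x,y).
$$
This is the update of \cite[Algorithm 1]{czz}. By \cite[Sections 3--6]{czz}, nondegeneracy and the strong SOSC imply Assumption \ref{saddle} on a small ball, and (H2) for all large $c$. Every $W$ is then admissible near the solution. Algorithm \ref{alg1} is therefore their method, written without the inverse. The new case is (H1).
\end{remark}

The next theorem shows that $\cR_c$ is an accurate model. It uses no constraint qualification, and it is proved in Appendix \ref{appB}.

\begin{theorem}\label{approx}
Suppose that Assumptions \ref{saddle} and \ref{cone1} hold, $y^*\in Y$ and $c>\bar c$. For $(x,y,W)\in\Gamma_c$, put
$$
\rho(x,y,W):=\dist\big((y^*-y,\,u_c(x,y)),\ \cR_c(x,y,W)\big).
$$
\begin{itemize}
\item[\rm(a)] Under {\rm(H1)}, there is $\gamma>0$ such that $\rho(x,y,W)\le\|y-y^*\|^{1+\gamma}$ whenever $y$ is close enough to $y^*$.
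\item[\rm(b)] Under {\rm(H2)}, $\|x-x^*\|=O(\|y-y^*\|)$ and $\rho(x,y,W)=o(\|y-y^*\|)$ as $y\to y^*$, uniformly in $x$ and $W$. If the second derivatives of the data are locally Lipschitz, then $\rho(x,y,W)=O(\|y-y^*\|^2)$.
\end{itemize}
\end{theorem}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{saddle} and \ref{cone1} hold and that \eqref{nd} holds at every point of $X^*$. Then $Y$ is a singleton $\{y^*\}$. Let $c>\bar c$ and assume {\rm(H1)} or {\rm(H2)}. There is $\delta>0$ such that Algorithm \ref{alg1} is well-defined on $\B_\delta(y^*)$, and every sequence $\{y^k\}$ started in this ball stays in it and converges to $y^*$, with $u^k\to0$. Moreover:
\begin{itemize}
\item[\rm(a)] Under {\rm(H1)}, there is $\gamma>0$, independent of the sequence, such that
$$
\|y^{k+1}-y^*\|\le\|y^k-y^*\|^{1+\gamma},\qquad \dist(x^k,X^*)\le\|y^k-y^*\|^\gamma,\qquad\forall k\ge0.
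$$
\item[\rm(b)] Under {\rm(H2)}, the convergence of $\{y^k\}$ is Q-superlinear. It is Q-quadratic if the second derivatives of the data are locally Lipschitz.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma \ref{basic}(a) and \eqref{nd} show that $Y$ is a singleton. We claim that there is $\eta>0$ with
\begin{equation}\label{coer}
\|\nabla G(x)p\|^2+\|(I-W)p\|^2\ge\eta\|p\|^2,\quad\forall p\in\cY,
\end{equation}
for all $(x,y,W)\in\Gamma_c$ with $y$ near $y^*$. If not, Lemma \ref{basic}(c) and compactness give $\bar x\in X^*$, $W\in\partial\Pi(y^*-cG(\bar x))$ and a unit vector $p$ with $\nabla G(\bar x)p=0$ and $Wp=p$. By Proposition \ref{prop}(d), this contradicts \eqref{nd}.

By \eqref{coer}, Lemma \ref{basic}(c) and Proposition \ref{prop}(a),(c) with $B=0$, the algorithm is well-defined near $y^*$. Consider a step from such a point $y$, so that $(\Delta y,u)\in\cR:=\cR_c(x,y,W)$. Let $(p,q)$ be the point of $\cR$ nearest to $(y^*-y,u)$. Then $(\Delta y-p,u-q)\in\cR$. From \eqref{mono} and \eqref{coer} we get $\beta\eta\|\Delta y-p\|\le\|u-q\|$. Therefore
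$$
\|y+\Delta y-y^*\|\le\|\Delta y-p\|+\|p-(y^*-y)\|\le\Big(1+\frac1{\beta\eta}\Big)\rho(x,y,W).
$$
Theorem \ref{approx} now gives all assertions about $\{y^k\}$. In (a), the constant is absorbed by decreasing $\gamma$ and $\delta<1$. Also $u^k\to0$ by \eqref{ub}.

Finally, under (H1) the function $t\mapsto\sup\{\dist(x,X^*)\mid x\in\bX_c(y),\ \|y-y^*\|\le t\}$ is definable near $0$. It tends to $0$ by Lemma \ref{basic}(c). Lemma \ref{tame}(c) gives the estimate for $x^k$.
\end{proof}

The two conditions imposed on the problem cannot be weakened.

\begin{theorem}\label{converse}
Suppose that Assumption \ref{cone1} holds. Assume that, for some $c>0$, Algorithm \ref{alg1} generates a sequence with $y^k\to y^*$ and $u^k\to0$, and that it is well-defined at $y^*$. Then $y^*\in Y_c$, and \eqref{nd} holds at every point of $X^*$.
\end{theorem}
\begin{proof}
Lemma \ref{basic}(b), applied to a subsequence, gives $y^*\in Y_c$. Let $\bar x\in X^*$. By Lemma \ref{basic}(a), $\bar x\in\bX_c(y^*)$ and $u_c(\bar x,y^*)=0$. The operator $W:=\overline W(y^*-cG(\bar x))$ is admissible by Proposition \ref{prop}(a). Let $p\in\ker\nabla G(\bar x)\cap\spn F(\bar x)$. Then $Wp=p$ by Proposition \ref{prop}(d). Hence both $(0,p)$ and $(0,0)$ solve \eqref{rel} with $q=0$, and uniqueness forces $p=0$.
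\end{proof}

\subsection{A safeguarded method for degenerate constraints}
By Theorem \ref{converse}, the update must be modified if nondegeneracy fails. For this we need two further properties of the cone.

\begin{assumption}\label{cone2}
{\bf(i)} Let $s\in C$ and $F:=D\cap s^\perp$. On each bounded subset of $D$, one has $\dist(y,F)^2\le\kappa\langle y,s\rangle$ for some $\kappa>0$. Moreover,
$$
\spn F\cap\lin\cT_D(y^*)\subset\cT_F(y^*),\quad\forall y^*\in F.
$$
{\bf(ii)} There are orthogonal projectors $Q(y,\tau)$, $y\in\cY$, $\tau>0$, with the following property. Let $y^*\in D$, and let $Q^*$ be the orthogonal projector onto $(\lin\cT_D(y^*))^\perp$. Then there are $\kappa,\tau_0>0$ such that $\|y-y^*\|\le\tau\le\tau_0$ implies
$$
\|Q(y,\tau)-Q^*\|\le\kappa\|y-y^*\|,\qquad\|Q(y,\tau)y^*\|\le\kappa\|y-y^*\|^2.
$$
\end{assumption}

The projectors will be obtained by thresholding eigenvalues, a device used for the KKT equation in \cite{fdl,bdfl}. We combine it with a regularization of Levenberg--Marquardt type and with first-order steps as a safeguard.

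\begin{algo}[safeguarded method]\label{alg2}
Choose $c>0$, $y^0\in\cY$ and $x^0\in\bX_c(y^0)$. For $k=0,1,\ldots$:
\begin{itemize}
\item[\bf1.] Put $u^k:=u_c(x^k,y^k)$, $r_k:=\|u^k\|$, $\sigma_k:=2^{-\sqrt k}$ and $Q^k:=Q(y^k,\sigma_k)$. If $r_k=0$, stop. If $x^k\notin\inte X$, go to Step 4.
\item[\bf2.] Take an admissible $W^k$ and find $\Delta y^k$ from the linear system
\begin{equation}\label{reg}
\big(\Delta y^k,\ u^k-\sigma_k\Delta y^k-Q^k(y^k+\Delta y^k)\big)\in\cR_c(x^k,y^k,W^k).
\end{equation}
Put $\tilde y^k:=y^k+\Delta y^k$ and find $\tilde x^k\in\bX_c(\tilde y^k)$.
\item[\bf3.] If $\|\Delta y^k\|\le(k+1)r_k$ and $\|u_c(\tilde x^k,\tilde y^k)\|\le r_k/8$, set $(x^{k+1},y^{k+1}):=(\tilde x^k,\tilde y^k)$ and skip Step 4.
\item[\bf4.] Starting from $(x,y)=(x^k,y^k)$, repeatedly replace $y$ by $y+\frac c2u_c(x,y)$ and then $x$ by a point of $\bX_c(y)$, until $\|u_c(x,y)\|\le r_k/8$. Call the result $(x^{k+1},y^{k+1})$.
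\end{itemize}
\end{algo}

If the algorithm stops, then $(x^k,y^k)\in X^*\times Y_c$ by Lemma \ref{basic}(b). Nondegeneracy is replaced by the following condition at a point $y^*\in Y_c$.

\begin{assumption}\label{eb}
There is $\delta>0$ such that, for each $\bar x\in X^*$ and some $\kappa=\kappa(\bar x)>0$,
$$
\dist(y,Y)\le\kappa\|\nabla_x\cL_0(\bar x,y)\|,\quad\forall y\in F(\bar x)\cap\B_\delta(y^*).
$$
\end{assumption}

Taking $y=y^*$ and using Lemma \ref{basic}(a), we see that this assumption forces $y^*\in Y$. The following theorem is proved in Appendix \ref{appC}.

\begin{theorem}\label{main2}
Suppose that the data are subanalytic, that Assumptions \ref{saddle}--\ref{cone2} hold, and that $c>2\bar c$. Then every iteration of Algorithm \ref{alg2} can be completed, from any $y^0$. If the algorithm does not stop, the following hold.
\begin{itemize}
\item[\rm(a)] The sequence $\{y^k\}$ is bounded, its cluster points lie in $Y_c$, and $\dist(x^k,X^*)\to0$.
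\item[\rm(b)] If Assumption \ref{eb} holds at a cluster point $y^*$, then $y^k\to y^*$, Step 4 is executed only finitely often, and $\|y^{k+1}-y^*\|=o(\|y^k-y^*\|)$.
\item[\rm(c)] If Assumption \ref{eb} holds at $\hat y\in Y$ and $y^0$ is close enough to $\hat y$, then the hypothesis of {\rm(b)} is satisfied.
\end{itemize}
\end{theorem}

In case (b), each late iteration costs one subproblem and one linear system, as in Algorithm \ref{alg1}.

\begin{remark}\label{suff}
Assumption \ref{eb} holds at $y^*\in Y$ if, for some $\delta>0$ and each $\bar x\in X^*$,
\begin{itemize}
\item[(E1)] $\cM(\bar x)\cap\B_\delta(y^*)\subset Y$;
\item[(E2)] $\dist(y,\cM(\bar x))\le\kappa\|\nabla_x\cL_0(\bar x,y)\|$ on $F(\bar x)\cap\B_\delta(y^*)$, for some $\kappa>0$.
\end{itemize}
Indeed, the projection onto $\cM(\bar x)$ maps $\B_\delta(y^*)$ into itself. The two conditions hold in several familiar situations.

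(a) Suppose that the problem is convex, meaning that $\cL_0(\cdot,y)$ is convex for each $y\in D$. If $y\in\cM(\bar x)$ and $G(x)+u\in C$, then $f(x)+\langle y,u\rangle\ge\cL_0(x,y)\ge f^*$. By \eqref{inf} and Lemma \ref{basic}(a), $\cM(\bar x)=Y_{\bar c}$ for every $\bar c>0$. So Assumption \ref{saddle} and (E1) hold whenever a multiplier exists.

(b) Suppose that the SOSC holds at a KKT point $(x^*,y^*)$, with $K$ as in Sections \ref{sec4}--\ref{sec6}. By \cite[Section 4]{hs}, there are $\bar c,\ell>0$ such that $\cL_{\bar c}(x,y)\ge f(x^*)+\ell\|x-x^*\|^2$ for all $x$ near $x^*$ and all $y\in\cM(x^*)$ near $y^*$. This gives Assumption \ref{saddle} and (E1) on a small ball $X$.

(c) Condition (E2) is the calmness of the multiplier mapping. It holds if $K$ is polyhedral, by Hoffman's bound. It also holds if $\cM(\bar x)$ meets the relative interior of $F(\bar x)$, by bounded linear regularity \cite[Corollary 3]{bbl}.

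(d) The SRCQ at $(\bar x,y^*)$ reads, in dual form, $\ker\nabla G(\bar x)\cap\cT_{F(\bar x)}(y^*)=\{0\}$. By compactness of the unit sphere, it gives $\|y-y^*\|\le\kappa\|\nabla_x\cL_0(\bar x,y)\|$ on $F(\bar x)$. So it implies both (E1) and (E2) at $\bar x$.
\end{remark}

\section{The NLP case}\label{sec4}
Assumptions \ref{cone1} and \ref{cone2} pass to Cartesian products, because all the objects in them decompose blockwise. For the factor $\R^m$ of $D$ they hold with $\overline W=I$ and $Q=0$. In this section and the next two, it is therefore enough to verify them for one conic block. In those verifications, $\Pi$ denotes the projection onto that block. Products of blocks of different types are then covered as well.

Let $K=\R^n_+$. Condition \eqref{nd} is then the linear independence constraint qualification (LICQ).

\begin{theorem}\label{nlp}
Assumptions \ref{cone1} and \ref{cone2} hold for NLP. For subanalytic data, the multipliers of Algorithm \ref{alg2} converge finitely or Q-superlinearly to a Lagrange multiplier in each of the following cases.
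\begin{itemize}
\item[\rm(a)] The problem is convex, it has a KKT point, and its solution set lies in $\inte X$. Here $c>0$ and $y^0$ are arbitrary.
\item[\rm(b)] Condition {\rm(E1)} holds at some $\hat y\in Y$, $c>2\bar c$, and $y^0$ is close enough to $\hat y$.
\end{itemize}
\end{theorem}
\begin{proof}
For the block $\R_+$, let $\overline W(z):=1$ if $z\ge0$ and $\overline W(z):=0$ otherwise. The set $\R_+\cap(\Pi(z)-z)^\perp$ equals $\R_+$ and $\{0\}$ in these two cases, so Assumption \ref{cone1} holds.

In Assumption \ref{cone2}(i), either $s=0$ and $F=\R_+$, or $s>0$ and $F=\{0\}$. Both cases are immediate. For (ii), let $Q(y,\tau):=1$ if $y\le\tau$ and $Q(y,\tau):=0$ otherwise. For small $\tau_0$ we have $Q(y,\tau)=Q^*$, and $Q^*y^*=0$.

The remaining claims follow from Theorem \ref{main2} and Remark \ref{suff}(a),(c). In case (a), take $\bar c:=c/3$.
\end{proof}

\section{The NLSOCP case}\label{sec5}
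Let $K=\{z=(\bar z,z_0)\in\R^n\times\R\mid z_0\ge\|\bar z\|\}$.

\subsection{Preliminaries on NLSOCP}
The functions $\varrho_\pm(z):=(z_0\pm\|\bar z\|)/\sqrt2$ are $1$-Lipschitz. For $\bar z\ne0$, the vectors $e_\pm(z):=(\pm\bar z/\|\bar z\|,1)/\sqrt2$ are orthonormal, and $z=\varrho_+e_++\varrho_-e_-$. If $\varrho_-<0\le\varrho_+$, then $\Pi(z)=\varrho_+e_+$. In this case we put
$$
W_z:=e_+e_+^T+\frac{\varrho_+}{\varrho_+-\varrho_-}\big(I-e_+e_+^T-e_-e_-^T\big).
$$
By \cite[Lemmas 2.5 and 2.6]{kff}, $\partial_B\Pi(z)$ equals $\{W_z\}$ if $\varrho_+>0$, and $\{0,W_z\}$ if $\varrho_+=0$.

\subsection{Main result}
\begin{theorem}
Assumptions \ref{cone1} and \ref{cone2} hold for NLSOCP. Hence Theorems \ref{main}, \ref{converse} and \ref{main2} apply to this class.
\end{theorem}
\begin{proof}
For Assumption \ref{cone1}, put $s:=\Pi(z)-z$ and distinguish three cases.

{\bf Case 1.} If $z\in K$, then $s=0$ and $I\in\partial_B\Pi(z)$. Take $\overline W=I$.

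{\bf Case 2.} If $-z\in\inte K$, then $K\cap s^\perp=\{0\}$ and $\partial\Pi(z)=\{0\}$. Take $\overline W=0$.

{\bf Case 3.} Otherwise $\varrho_-<0\le\varrho_+$, $s=-\varrho_-e_-$ and $K\cap s^\perp=\R_+e_+$. Take $\overline W=W_z$. Since $\varrho_+/(\varrho_+-\varrho_-)<1$, we have $\ker(I-W_z)=\R e_+$.

Assumption \ref{cone2}(i) is trivial for $s=0$. For $s\in\inte K$ it follows from $F=\{0\}$ and $\|y\|=O(\langle y,s\rangle)$ on $K$. In the remaining case, $s$ is a positive multiple of $e_-$ and $F=\R_+e_+$, where $e_\pm:=e_\pm(-s)$. Write $y\in K$ as $ae_++be_-+w$ with $w\perp e_\pm$. Then $a,b\ge0$ and $\|w\|^2\le2ab$, so
$$
\dist(y,F)^2=b^2+\|w\|^2\le(b+2a)\langle y,e_-\rangle.
$$
The required inclusion holds because $\cT_F(y^*)=\spn F$ for $y^*\ne0$, while $\lin\cT_K(0)=\{0\}$.

For (ii), define
$$
Q(y,\tau):=\begin{cases}
I,&\varrho_+(y)\le\tau,\\
e_-(y)e_-(y)^T,&\varrho_-(y)\le\tau<\varrho_+(y),\\
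0,&\tau<\varrho_-(y).
\end{cases}
$$
Let $\|y-y^*\|\le\tau\le\tau_0$ with $\tau_0$ small. If $y^*=0$ or $y^*\in\inte K$, then $Q(y,\tau)=Q^*$ and $Q^*y^*=0$. Otherwise the middle case applies and $Q^*=e_-(y^*)e_-(y^*)^T$. The first estimate follows because $e_-$ is smooth near $y^*$. The second follows from
$$
\langle e_-(y),y^*\rangle=\frac{\varrho_+(y^*)}4\left\|\frac{\bar y}{\|\bar y\|}-\frac{\bar y^*}{\|\bar y^*\|}\right\|^2.
$$
This completes the verification.
\end{proof}

\section{The NLSDP case}\label{sec6}
Let $K=\cS^n_+$ in the space $\cS^n$ of symmetric matrices with the Frobenius norm.

\subsection{Preliminaries on NLSDP}
Let $Z=P\,{\rm Diag}(\varrho)P^T$ with $P$ orthogonal. Let $J_0$ and $J_-$ index the zero and the negative eigenvalues. Put
$$
U_{ij}:=\frac{\max\{\varrho_i,0\}+\max\{\varrho_j,0\}}{|\varrho_i|+|\varrho_j|},\qquad 0/0:=1.
$$
By \cite[Lemma 11]{pss}, the elements of $\partial_B\Pi(Z)$ are the operators $W$ of the following form, with $W_0\in\partial_B\Pi_{\cS_+^{|J_0|}}(0)$. The matrix $P^TW(H)P$ equals the Hadamard product $U\circ(P^THP)$ outside the $J_0\times J_0$ block, and it equals $W_0([P^THP]_{J_0J_0})$ on that block. The identity is a possible choice of $W_0$.

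If $M\succeq0$ and $R$ is the orthogonal projector onto $\ker M$, then
\begin{equation}\label{tsdp}
\cT_K(M)=\{H\mid RHR\succeq0\},\qquad\lin\cT_K(M)=\{H\mid RHR=0\}.
\end{equation}

\subsection{Main result}
\begin{theorem}
Assumptions \ref{cone1} and \ref{cone2} hold for NLSDP. Hence Theorems \ref{main}, \ref{converse} and \ref{main2} apply to this class.
\end{theorem}
\begin{proof}
Let $\overline W(Z)$ correspond to $W_0=I$. Every $W_0$ satisfies $W_0\preceq I$, so $\overline W(Z)$ dominates $\partial_B\Pi(Z)$ and its convex hull. Moreover, $U_{ij}<1$ exactly when $i\in J_-$ or $j\in J_-$. Thus
$$
\ker(I-\overline W(Z))=\{H\mid HP_{J_-}=0\}=\spn\big(K\cap(\Pi(Z)-Z)^\perp\big),
$$
which proves Assumption \ref{cone1}.

For Assumption \ref{cone2}(i), we may suppose $s\ne0$. Write matrices in blocks relative to $\ker s\oplus{\rm range}\,s$. Then $F$ consists of the positive semidefinite matrices supported on the $(1,1)$ block. For $M\succeq0$, the inequalities $M_{ij}^2\le M_{ii}M_{jj}$ give $\|M_{[12]}\|^2\le\tr M_{[11]}\tr M_{[22]}$. Hence
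$$
\dist(M,F)^2=2\|M_{[12]}\|^2+\|M_{[22]}\|^2\le2\tr M\,\tr M_{[22]}\le\frac{2\tr M}{s_{\min}}\langle M,s\rangle,
$$
where $s_{\min}$ is the smallest positive eigenvalue of $s$.

Next let $M^*\in F$ and $H\in\spn F\cap\lin\cT_K(M^*)$. Then $H$ is supported on the $(1,1)$ block, and its quadratic form vanishes on $\ker M^*\cap\ker s$. Applying \eqref{tsdp} within that block gives $H\in\cT_F(M^*)$.

For (ii), let $Q(M,\tau)H:=RHR$, where $R$ is the spectral projector of $M$ for the eigenvalues not exceeding $\tau$. Let $R^*$ be the orthogonal projector onto $\ker M^*$, so that $Q^*H=R^*HR^*$. Choose $\tau_0$ so that all positive eigenvalues of $M^*$ are at least $3\tau_0$. If $\|M-M^*\|\le\tau\le\tau_0$, Weyl's inequality shows that $R$ selects exactly the $\dim\ker M^*$ smallest eigenvalues of $M$. This group of eigenvalues is separated from the others, so its projector is a smooth function of $M$ near $M^*$. Therefore $\|R-R^*\|=O(\|M-M^*\|)$, which gives the first estimate. The second follows from $RM^*R=(R-R^*)M^*(R-R^*)$.
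\end{proof}

\section{Illustrative examples}\label{sec7}
The iterates can be computed exactly for the problems
\begin{equation}\label{fam}
\min_{x\in\R^2}\ \phi(\psi(x_2))-x_1\psi(x_2)\quad\mbox{s.t.}\quad x_1=0.
\end{equation}
Here $\psi$ is smooth and odd, with $\psi'>0$ away from $0$. The function $\phi$ is even and $C^1$, with $\phi(0)=0$, and it is smooth with $\phi''\ge1$ away from $0$.

Let $X$ be the closed unit ball and write $v:=\psi(x_2)$. Then $X^*=\{0\}$, the LICQ holds, and $\cL_1(x,0)\ge\frac12(v-x_1)^2$. So Assumption \ref{saddle} holds with $\bar c=1$ and $y^*=0$.

Let $c>1$ and let $y\ne0$ be small. The function $\cL_c$ is strictly convex in $(x_1,v)$, and its minimizer satisfies $x_1=\phi'(v)$ and $y=c\phi'(v)-v$. System \eqref{rel} reads
$$
d_1=-x_1,\qquad\phi''(v)\psi'(x_2)d_2=d_1,\qquad\Delta y=cd_1-\psi'(x_2)d_2.
$$
Hence Algorithm \ref{alg1} maps
\begin{equation}\label{map}
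y=c\phi'(v)-v\quad\mbox{to}\quad y^+=\frac{\phi'(v)}{\phi''(v)}-v.
\end{equation}

\begin{example}[the order can be arbitrarily close to one]\label{ex1}
Let $n\ge3$ be odd, $\psi(t)=t^n$ and $\phi(v)=\frac12v^2+\frac n{2n+2}|v|^{2+2/n}$. The objective is the nonconvex polynomial
$$
f(x)=\tfrac12x_2^{2n}+\tfrac n{2n+2}x_2^{2n+2}-x_1x_2^n.
$$
Since $\nabla^2_{xx}\cL_0(0,0)=0$, all the second-order conditions mentioned in the introduction fail. The KKT error bound fails too: the origin is the only KKT point, while the KKT residual at $x=(0,t)$, $y=-t^n$ is $O(|t|^{2n-1})$. Nevertheless, \eqref{map} gives
$$
y=x_2^n(c-1+cx_2^2),\qquad y^+=-\frac{2x_2^{n+2}}{n+(n+2)x_2^2}.
$$
The Q-order is exactly $1+2/n$. So no single $\gamma$ works for all problems in Theorem \ref{main}(a). By comparison, the classical update gives $y-cx_1=-v$, with asymptotic error ratio $1/(c-1)$.

Now replace $x_1=0$ by $x_1\ge0$ and $-x_1\ge0$. Robinson's constraint qualification fails, and $\cM(0)=\{(\mu,\mu)\mid\mu\ge0\}$. Every feasible $u$ in \eqref{inf} satisfies $u_1+u_2\ge0$ and $\|u\|\ge|x_1|$. Hence $Y_1=\cM(0)$, and Theorem \ref{nlp}(b) applies.
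\end{example}

\begin{example}[$C^\infty$ data do not suffice]
Let $\psi(t)={\rm sgn}(t)\exp(-1/t^2)$ and
$$
\phi(v)=v^2\Big(\frac32+\frac{2\sin\theta-\cos\theta}5\Big),\qquad\theta:=\log|v|,
$$
both extended by $0$ at the origin. The objective of \eqref{fam} is $C^\infty$. Moreover, $\phi'(v)=v(3+\sin\theta)$ and $\phi''(v)=3+\sin\theta+\cos\theta>1$. By \eqref{map},
$$
\frac{y^+}y=\frac{-\cos\theta}{(3+\sin\theta+\cos\theta)(3c-1+c\sin\theta)}.
$$
This ratio vanishes at $\theta=\pi/2$ and is positive at $\theta=\pi$. So it equals $\exp(-2\pi j)$ at some $\theta_0$, for some integer $j\ge1$.

The increasing map $v\mapsto y$ commutes with multiplication by $\exp(-2\pi)$. Let $y^0$ correspond to $v=\exp(\theta_0-2\pi i)$, with $i$ a large integer. Then $y^k=\exp(-2\pi jk)\,y^0$ for all $k$. Thus, for every $c>1$, there are starting points arbitrarily close to $y^*$ from which the convergence is only linear.
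\end{example}

\section{Conclusions}\label{sec8}
For subanalytic NLP, NLSOCP and NLSDP problems, we have characterized when the second-order method of multipliers is well-defined and locally superlinearly convergent for all large $c$. This happens exactly when the constraints are nondegenerate and the augmented Lagrangian has a saddle point. A safeguarded variant replaces nondegeneracy by an error bound for the multipliers and can be started anywhere.

The Q-rates concern the multipliers. For the primal iterates, Theorem \ref{main} gives R-superlinear convergence of the distance to $X^*$. As in \cite{czz}, the subproblems are solved exactly, and under our weaker hypotheses they may be nonconvex on $X$. We have not treated inexact subproblem solutions, or the rate when Assumption \ref{eb} fails.

\appendix
\section{Proof of Proposition \ref{prop}}\label{appA}
(a) Put $z:=y-cG(x)$ and $\overline W:=\overline W(z)$. By the mean value theorem \cite[Proposition 2.6.5]{clarke}, $\Pi(z+\zeta)-\Pi(z)=W'\zeta$ for some $W'$ in the convex hull of $\partial\Pi([z,z+\zeta])$. Since $\partial\Pi$ is bounded and has a closed graph, $W'\preceq\overline W+o(1)I$ as $\zeta\to0$. The gradient of $\frac12\|\Pi(\cdot)\|^2$ is $\Pi$, so integration gives
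$$
\tfrac12\|\Pi(z+\zeta)\|^2\le\tfrac12\|\Pi(z)\|^2+\langle\Pi(z),\zeta\rangle+\tfrac12\langle\zeta,\overline W\zeta\rangle+o(\|\zeta\|^2).
$$
Insert $\zeta=-c(G(x+d)-G(x))$, expand $f$ and $G$ to second order, and use $\nabla_x\cL_c(x,y)=0$. For small $d$ this yields
$$
0\le\cL_c(x+d,y)-\cL_c(x,y)\le\tfrac12\langle d,\cA_c(x,y,\overline W)d\rangle+o(\|d\|^2).
$$
Hence $\cA_c(x,y,\overline W)\succeq0$.

(b) Write $\cA:=\cA_c(x,y,W)$, and let $a>0$ bound $\|\cA\|$ on the set in question. Since $0\preceq\cA\preceq aI$ and $0\preceq I-W\preceq I$, \eqref{rel} gives
$$
\langle p,q\rangle=\langle d,\cA d\rangle+c^{-1}\langle p,(I-W)p\rangle
\ge a^{-1}\|\nabla G(x)Wp\|^2+c^{-1}\|(I-W)p\|^2.
$$
Now use $\|\nabla G(x)p\|\le\|\nabla G(x)Wp\|+\|\nabla G(x)\|\,\|(I-W)p\|$.

(c) Consider the linear operator on $\cX\times\cY$ given by
$$
T(d,p):=\big(\cA d-\nabla G(x)Wp,\ W\cJ G(x)d+c^{-1}(I-W)p+Bp\big).
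$$
We must solve $T(d,p)=(0,b)$. The off-diagonal terms cancel in $T+T^*$, so $T+T^*\succeq0$. This implies $\ker T=\ker T^*$.

If $T(d,p)=0$, then $(p,-Bp)\in\cR_c(x,y,W)$. By \eqref{mono}, we get $Bp=0$, $\nabla G(x)p=0$ and $Wp=p$, so $p=0$. This proves uniqueness of $p$. It also shows that $(0,b)$ is orthogonal to $\ker T^*$, and hence lies in the range of $T$.

(d) Put $z:=y^*-cG(\bar x)$. By Lemma \ref{basic}(a), $\Pi(z)-z=cG(\bar x)$. Thus $\ker(I-\overline W(z))=\spn F(\bar x)$. The inclusion follows from $0\preceq I-\overline W(z)\preceq I-W$. \qed

\section{Proof of Theorem \ref{approx}}\label{appB}
Let $(x,y,W)\in\Gamma_c$ with $y$ near $y^*$. Write $z:=y-cG(x)$, $u:=u_c(x,y)$ and $\cA:=\cA_c(x,y,W)$. By Lemma \ref{basic}(c), $x\in\inte X$. Therefore
\begin{equation}\label{stat}
\nabla_x\cL_0(x,\Pi(z))=0,\qquad cu=\Pi(z)-y.
\end{equation}
By \eqref{ub},
\begin{equation}\label{rhob}
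\rho(x,y,W)\le\|(y^*-y,u)\|=O(\|y-y^*\|).
\end{equation}

(a) For small $t>0$, let
$$
\omega(t):=\sup\{\rho(x,y,W)/t\mid(x,y,W)\in\Gamma_c,\ \|y-y^*\|=t\}.
$$
This function is bounded by \eqref{rhob}. It is definable by Lemma \ref{tame}(a), since $\Pi$ and $\partial\Pi$ are semialgebraic and $x$ ranges over the compact ball $X$. By Lemma \ref{tame}(c), it suffices to prove that $\omega(t)\to0$.

Suppose not. Then, for some $\epsilon>0$, the definable set
$$
\{(x,y,W)\in\Gamma_c\mid\rho(x,y,W)\ge\epsilon\|y-y^*\|>0\}
$$
contains a sequence along which $y\to y^*$. As $x$ and $W$ are bounded, Lemma \ref{tame}(b) gives a definable $C^1$ curve $(x(t),y(t),W(t))$ in this set with $y(t)\to y^*$.

Differentiate \eqref{stat} along the curve and use Lemma \ref{chain}. For almost every small $t$,
$$
\nabla^2_{xx}\cL_0(x,\Pi(z))\dot x-\nabla G(x)W\big(\dot y-c\cJ G(x)\dot x\big)=0,\qquad
c\dot u=W\big(\dot y-c\cJ G(x)\dot x\big)-\dot y.
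$$
These are the equations \eqref{rel} with $(d,p,q)=(\dot x,\dot y,-\dot u)$. Hence the curve $\zeta(t):=(y^*-y(t),u(t))$ satisfies
$$
\dot\zeta(t)\in\cR_c(x(t),y(t),W(t)).
$$
The right-hand side is a linear subspace. For these $t$, Lemma \ref{secant} therefore gives
$$
\rho(x(t),y(t),W(t))\le\|\zeta(t)\|\left\|\frac{\zeta(t)}{\|\zeta(t)\|}-\frac{\dot\zeta(t)}{\|\dot\zeta(t)\|}\right\|=o(\|\zeta(t)\|).
$$
By \eqref{rhob}, this is $o(\|y(t)-y^*\|)$, contrary to the choice of the curve.

(b) Put $d:=x^*-x$, $p:=y^*-y$, $\epsilon:=\|d\|+\|p\|$ and $z^*:=y^*-cG(x^*)$. By Lemma \ref{basic}, $\epsilon\to0$ and $\Pi(z^*)=y^*$. Since $z^*-z=p-c\cJ G(x)d+o(\epsilon)$, strong semismoothness gives
$$
y^*-\Pi(z)=W\big(p-c\cJ G(x)d\big)+o(\epsilon).
$$
Expand $\nabla_x\cL_0(x^*,y^*)=0$ about $(x,\Pi(z))$ and use \eqref{stat}. We obtain
$$
\cA d=\nabla G(x)Wp+o(\epsilon),\qquad u=W\cJ G(x)d+c^{-1}(I-W)p+o(\epsilon).
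$$
The definiteness in (H2) extends to $\partial\Pi(z^*)$ by convexity. By compactness and the closed graph of $\partial\Pi$, the inverse $\cA^{-1}$ exists and is uniformly bounded for $y$ near $y^*$. Hence $\|d\|=O(\|p\|)$.

Replacing $d$ by $\cA^{-1}\nabla G(x)Wp=d+o(\|p\|)$ produces a pair $(p,q)\in\cR_c(x,y,W)$ with $q=u+o(\|p\|)$. If the second derivatives are locally Lipschitz, every remainder above is $O(\epsilon^2)$. \qed

\section{Proof of Theorem \ref{main2}}\label{appC}
The hypotheses of Theorem \ref{main2} are in force. The first lemma adapts to $\vartheta_c$ a known derivation of dual quadratic growth for convex problems; compare \cite{cst}.

\begin{lemma}\label{deb}
If Assumption \ref{eb} holds at $y^*$, there is $\kappa_1>0$ such that $\dist(y,Y)\le\kappa_1\|u_c(x,y)\|$ for all $y$ near $y^*$ and all $x\in\bX_c(y)$.
\end{lemma}
\begin{proof}
Fix $\bar x\in X^*$. Put $\bar u:=u_c(\bar x,y)$ and $y':=y+c\bar u=\Pi(y-cG(\bar x))$. Moreau's decomposition gives $\langle y',G(\bar x)+\bar u\rangle=0$. Hence \eqref{inf} yields
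$$
\cL_c(\bar x,y)=f^*-\langle y',G(\bar x)\rangle-\frac c2\|\bar u\|^2.
$$
As $y\to y^*$, we have $y'\to y^*$ and $\nabla_x\cL_c(\bar x,y)=\nabla_x\cL_0(\bar x,y')\to0$. Let $\ell>0$ be a Lipschitz constant of $\nabla_x\cL_c(\cdot,y)$ on $X$, valid for all $y$ near $y^*$. A gradient step from $\bar x$ with stepsize $1/\ell$ stays in $X$. Therefore
$$
\Theta:=f^*-\vartheta_c(y)\ge\langle y',G(\bar x)\rangle+\frac c2\|\bar u\|^2+\frac1{2\ell}\|\nabla_x\cL_0(\bar x,y')\|^2,
$$
and all three terms are nonnegative.

Let $y''$ be the projection of $y'$ onto $F(\bar x)$. By the last inequality and Assumption \ref{cone2}(i), each of $\|y-y'\|$, $\|y'-y''\|$ and $\|\nabla_x\cL_0(\bar x,y'')\|$ is $O(\sqrt\Theta)$. Assumption \ref{eb}, applied to $y''$, gives $\dist(y,Y)^2=O(\Theta)$. Finally, $\Theta\le\dist(y,Y)\|u_c(x,y)\|$ by \eqref{key}.
\end{proof}

\begin{lemma}\label{step}
Suppose that Assumption \ref{eb} holds at $y^*$ and that the iterates satisfy $0<e_k:=\|y^k-y^*\|=O(4^{-k})$. Then there is $\nu>0$ such that, for all large $k$, Step 2 is executed and
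$$
\|\Delta y^k\|\le3e_k,\qquad\dist(\tilde y^k,Y)\le\sigma_k^\nu e_k.
$$
\end{lemma}
\begin{proof}
By Lemma \ref{basic}(c), $x^k\in\inte X$ for large $k$. We drop the index $k$. Note that $e^a=o(\sigma)$ for every $a>0$. In particular, Assumption \ref{cone2}(ii) applies with $\tau=\sigma$.

By Theorem \ref{approx}(a), some $(p,q)\in\cR_c(x,y,W)$ lies within $e^{1+\gamma}$ of $(y^*-y,u)$. Put
$$
w:=\Delta y-p,\qquad\xi:=u-q-\sigma p-Q(y+p).
$$
Since $\|Q(y+p)\|\le\|Qy^*\|+e^{1+\gamma}=o(\sigma e)$, we have $\|\xi\|\le(1+o(1))\sigma e$. Subtracting $(p,q)$ from \eqref{reg} gives $(w,\xi-\sigma w-Qw)\in\cR_c(x,y,W)$. So \eqref{mono} implies
$$
\beta\big(\|\nabla G(x)w\|^2+\|(I-W)w\|^2\big)+\|Qw\|^2+\sigma\|w\|^2\le\|w\|\,\|\xi\|.
$$
Hence $\|w\|\le(1+o(1))e$, and so $\|\Delta y\|\le3e$ for large $k$. The left-hand side is then $O(\sigma e^2)$. Since $\|Q-Q^*\|=O(e)$, the vector $v:=(\tilde y-y^*)/e=w/e+O(e^\gamma)$ satisfies
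\begin{equation}\label{near}
\|v\|\le2,\qquad0<\|y-y^*\|\le t,\qquad\|\nabla G(x)v\|+\|(I-W)v\|+\|Q^*v\|\le t
\end{equation}
with $t=O(\sqrt\sigma)$.

For small $t>0$, let $\chi(t)$ be the supremum of
$$
\frac{\dist\big(y^*+\|y-y^*\|v,\ Y\big)}{\|y-y^*\|}
$$
over all $(x,y,W)\in\Gamma_c$ and all $v$ satisfying \eqref{near}. This function is definable and at most $2$. We show that $\chi(t)\to0$.

Take any sequence of such data with $t\to0$, and write $e:=\|y-y^*\|$. After passing to a subsequence, $x\to\bar x\in X^*$, $v\to\bar v$, and $W$ tends to an element of $\partial\Pi(y^*-cG(\bar x))$. By \eqref{near} and Proposition \ref{prop}(d),
$$
\nabla G(\bar x)\bar v=0,\qquad\bar v\in\spn F(\bar x)\cap\lin\cT_D(y^*).
$$
Assumption \ref{cone2}(i) gives $\bar v\in\cT_{F(\bar x)}(y^*)$. So there are points $y'=y^*+e\bar v+o(e)$ in $F(\bar x)$. They satisfy $\nabla_x\cL_0(\bar x,y')=-\nabla G(\bar x)(y'-y^*)=o(e)$. Assumption \ref{eb} gives $\dist(y',Y)=o(e)$, and hence $\dist(y^*+ev,Y)=o(e)$. This proves that $\chi(t)\to0$.

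By Lemma \ref{tame}(c), $\chi(t)\le t^{\gamma'}$ for some $\gamma'>0$ and all small $t$. The lemma follows with $\nu:=\gamma'/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
System \eqref{reg} determines a unique $\Delta y^k$ by Proposition \ref{prop}(c) with $B=\sigma_kI+Q^k$. Consider one update $y^+=y+\frac c2u$ in Step 4. By \eqref{key},
\begin{equation}\label{fejer}
\|y^+-\hat y\|^2\le\|y-\hat y\|^2-\frac{c(c-2\bar c)}4\|u\|^2,\quad\forall\hat y\in Y.
\end{equation}
The residuals in Step 4 are thus square summable, so this step terminates.

(a) By construction, $r_{k+1}\le r_k/8$. By \eqref{fejer} and the test in Step 3,
\begin{equation}\label{quasi}
\|y^{k+1}-\hat y\|\le\|y^k-\hat y\|+(k+1)r_k,\quad\forall\hat y\in Y.
\end{equation}
Moreover,
\begin{equation}\label{tail}
\sum_{j\ge k}(j+1)r_j\le(k+1)r_k\sum_{i\ge0}(i+1)8^{-i}\le\tfrac43(k+1)r_k.
\end{equation}
So $\{y^k\}$ is bounded. Since $r_k\to0$, Lemma \ref{basic}(b) gives the other assertions.

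(b) We have $y^*\in Y$, so \eqref{quasi} and \eqref{tail} show that $y^k\to y^*$. Put $e_k:=\|y^k-y^*\|$. It is positive by \eqref{ub}, because $r_k>0$.

Suppose that Step 4 is executed at a large index $k$. By \eqref{fejer}, its inner iterates stay in the neighborhood of $y^*$ where Lemma \ref{deb} applies. That lemma and \eqref{fejer} show that each update reduces $\dist(y,Y)$ by a fixed factor less than one. Initially $\dist(y^k,Y)\le\kappa_1r_k$. Summing the step lengths with the help of \eqref{ub}, we get
\begin{equation}\label{fall}
\|y^{k+1}-y^k\|\le\kappa_2r_k,
\end{equation}
with $\kappa_2$ independent of $k$.

Thus $\|y^{k+1}-y^k\|\le(k+1)r_k$ for all large $k$, whichever step is taken. By \eqref{tail},
\begin{equation}\label{er}
e_k\le\tfrac43(k+1)r_k=O(4^{-k}).
\end{equation}
Lemma \ref{step} therefore applies. Since $k\sigma_k^\nu\to0$, \eqref{ub} and \eqref{er} give
\begin{equation}\label{trial}
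\|u_c(\tilde x^k,\tilde y^k)\|\le\frac2{c-\bar c}\,\sigma_k^\nu e_k=o(r_k).
\end{equation}
So the second test in Step 3 is passed for all large $k$.

Assume that Step 4 is nevertheless executed at a large index $k$. By \eqref{fall}, and by \eqref{er} at $k+1$,
$$
e_k\le\kappa_2r_k+e_{k+1}\le\Big(\kappa_2+\frac{k+2}6\Big)r_k.
$$
For $k\ge6\kappa_2$, Lemma \ref{step} then gives $\|\Delta y^k\|\le3e_k\le(k+1)r_k$. The first test is passed as well, which is a contradiction.

Hence $(x^{k+1},y^{k+1})=(\tilde x^k,\tilde y^k)$ for all large $k$. By \eqref{er} and \eqref{trial},
$$
e_{k+1}\le\tfrac43(k+2)r_{k+1}\le\frac{8(k+2)\sigma_k^\nu}{3(c-\bar c)}\,e_k=o(e_k).
$$

(c) By \eqref{quasi}, \eqref{tail} and \eqref{ub},
$$
\|y^k-\hat y\|\le\Big(1+\frac8{3(c-\bar c)}\Big)\|y^0-\hat y\|,\quad\forall k.
$$
If $y^0$ is close enough to $\hat y$, every cluster point lies in the open ball $\B_\delta(\hat y)$ from Assumption \ref{eb}. That assumption then holds at each cluster point, with a smaller radius.
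\end{proof}

\end{document}
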